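\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ep}{\varepsilon}
\newcommand{\FT}{\mathscr{F}}
\newcommand{\cF}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\jp}[1]{\langle #1\rangle}
\newcommand{\per}{f_{\mathrm{per}}}
\newcommand{\QEDA}{\hfill\ensuremath{\square}\medskip}

\begin{document}

\title{\bf Identification and Estimation of Nonparametric Cointegrating Regression Functions under Serially Dependent Classical Measurement Errors of Unknown Distribution}
\author{Claude}
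\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Measurement error is a standard reason for treating a cointegrating regressor as endogenous. When the regression function is nonlinear, however, the theory for endogenous regressors does not cover it, and kernel smoothing estimates a blurred curve. We determine when the true curve can be recovered from the two observed series alone, without instruments, replicates or a known error distribution. The regressor is a driftless integrated linear process with smooth innovations and short, long or (not too weakly tempered) semi-long memory, and it may be endogenous. The measurement errors are centered, stationary and independent of the true regressor, and have an exponential moment. They may be correlated with the regression errors, and serial dependence may decay at any polynomial rate. Among locally H\"older functions with polynomial bounds, a regression function is identified in all such models if and only if it is not a linear function plus a nonconstant periodic one. In that exceptional case only the phase can be lost. A single estimator is consistent for every nonexceptional function, and it yields pointwise consistent specification tests. For sub-Gaussian measurement errors whose characteristic function has a Gaussian lower bound, a version of the estimator attains the rate $(\log N)^{-s/2}$, up to a power of $\log\log N$, over spectrally nondegenerate H\"older classes of order $s$. The exponent cannot be improved even for independent normal errors of known variance. If the measurement errors may depend on the true regressor, even the turning point of an inverted-U curve can be unidentified.
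\end{abstract}

\section{Introduction}\label{Intro}

This article concerns the nonlinear cointegrating regression
\begin{equation}\label{reg}
y_k=f(x_k)+u_k,\qquad w_k=x_k+\ep_k,\qquad k=1,\ldots,N,
\end{equation}
in which only the pairs $(w_k,y_k)$ are observed. The function $f$ is unknown, the true regressor $x_k$ is an integrated series, and the regression errors $u_k$ and measurement errors $\ep_k$ are stationary.

Much is known when $\ep_k=0$. \cite{WP09b} found that kernel regression remains consistent when $u_k$ is correlated with the shocks to $x_k$, so that \textit{endogeneity} can be handled without instruments. \cite{WP12} gave a kernel test of a parametric form for $f$ under martingale difference errors. \cite{WP16} treated estimation and testing for endogenous regressors with long memory (LM) shocks, and \cite{MK} did so for semi-long memory (SLM) shocks. \cite{MKN} calibrated such tests by subsampling and applied them to the relation between carbon dioxide emissions and gross domestic product (GDP).

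In that application, following \cite{WWZ}, measurement error is named as a reason to doubt exogeneity. But measurement error is not the kind of endogeneity that this theory allows. The regression of $y_k$ on $w_k$ has the error $u_k+f(w_k-\ep_k)-f(w_k)$, which for nonlinear $f$ depends on the level of the regressor. Kernel smoothing then estimates $f*p$, where $p$ is the distribution of $\ep_k$; see \cite{WPK}. Since $p$ is unknown, it is not clear that the data determine $f$ at all.

For independent observations, $f$ can be recovered when $p$ is known \citep{FT}, when there is a second measurement \citep{S04}, or when there is an instrument \citep{S07}. \cite{SH} and \cite{GLL} need no side information, but they take the regressor and the two errors to be mutually independent, which excludes endogeneity. \cite{AO} allow endogeneity together with measurement error, using an instrument as well as information about $p$. We know of no result that recovers a nonparametric $f$ from one mismeasured endogenous regressor without side information.

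Our purpose is to show that this is possible in model (\ref{reg}), and to find exactly for which $f$. The main restriction is that the measurement errors are \textit{classical}, meaning independent of the true regressor. Under the moment and dependence conditions of Section \ref{Models}, which permit long memory in both error processes, we prove the following.
\begin{itemize}
\item[(i)] A locally H\"older $f$ with polynomial bounds is identified in every such model if and only if it is not a linear function plus a nonconstant periodic one (Theorem \ref{thm.id}). The characteristic function of $p$ may have zeros.
\item[(ii)] Outside that exceptional family, one estimator is consistent for every $f$, and any closed parametric or shape hypothesis can be tested with both error probabilities tending to zero at each fixed model (Theorem \ref{thm.est}).
\item[(iii)] Under further conditions on $p$ and on the spectrum of $f$, a smoothed version of the estimator is minimax up to a power of $\log\log N$ (Theorem \ref{thm.rate}).
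\item[(iv)] The independence of $\ep_k$ and $x_k$ cannot simply be dropped (Theorem \ref{thm.no}).
\end{itemize}
The idea is that an integrated series supplies its own second measurement. At a long lag $J$, the error in $w_{k-J}$ is nearly independent of $\ep_k$. The increment $x_k-x_{k-J}$ is large, but it is asymptotically independent of the level $x_k$, so its unknown distribution cancels from a suitable ratio.

Section \ref{Models} states the models and assumptions, and Section \ref{Background} reviews the methods on which we build. Section \ref{Method} contains the construction and the main theorems. Section \ref{Carbon} discusses Kuznets curves, and Section \ref{Conclusion} concludes. All proofs are in the supplementary material that follows the references.

We write $\jp{x}=1+|x|$, $\Delta_Jw_k=w_k-w_{k-J}$ and $\Delta=\Delta_1$. The standard normal density is $K$, the characteristic function of a distribution $p$ is $\varphi_p$, and $\|Z\|_2=(\E|Z|^2)^{1/2}$ for a random variable $Z$. The Fourier transform $\FT g(t)=\int e^{\ii tx}g(x)\,dx$ and derivatives of $f$ are understood in the sense of tempered distributions.

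\section{Covariate and Error Models and Assumptions}\label{Models}

The true regressor consists of a stochastic trend and a stationary cycle,
\[
x_k=S_k+v_k,\qquad S_k=\sum_{j=1}^kX(j),\qquad X(j)=\sum_{l=0}^\infty e^{-\lambda l}\phi_l\,\xi(j-l).
\]
Here $\xi(k)$ is the first coordinate of a random vector $\eta_k$, and the $\eta_k$, $k\in\mathbb{Z}$, are i.i.d.\ with mean zero and finite variance. The choice $v_k=0$ gives regressors of the type used by \cite{MKN}.

\begin{assumption}\label{A1}
We have $\E\xi(0)^2=1$, and the characteristic function $\varphi$ of $\xi(0)$ satisfies $\int\jp{t}|\varphi(t)|\,dt<\infty$. One of the following holds, where $c\ne0$.
\begin{itemize}
\item \textbf{Short memory:} $\lambda=0$, $d=0$, $\sum|\phi_l|<\infty$ and $\sum\phi_l\ne0$.
\item \textbf{LM:} $\lambda=0$ and $\phi_l\sim c\,l^{d-1}$ with $0<d<1/2$.
\item \textbf{SLM:} $\phi_l\sim c\,l^{d-1}$ with $d>0$, $\lambda=\lambda_N\to0$, $N\lambda\to\infty$, and $\sqrt N\lambda^d\ge N^{\delta_0}$ for some $\delta_0>0$ and all large $N$.
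\end{itemize}
\end{assumption}

\begin{assumption}\label{A2}
There are an i.i.d.\ sequence $\{\zeta_k\}$, independent of $\{\eta_k\}$, a measurable map $\mathcal{E}$, and square summable coefficient vectors $\psi_{1j},\psi_{2j}$, all free of $N$, such that
\[
v_k=\sum_{j\ge0}\psi_{1j}'\eta_{k-j},\qquad u_k=\sum_{j\ge0}\psi_{2j}'\eta_{k-j}+u_k^*,\qquad(\ep_k,u_k^*)=\mathcal{E}(\zeta_k,\zeta_{k-1},\ldots).
\]
The variables $\ep_0$ and $u_0^*$ have mean zero, $v_0$ has all moments, $\E|u_0|^\alpha<\infty$ for some $\alpha>2$, and $\E e^{c|\ep_0|}<\infty$ for some $c>0$.
\end{assumption}

Thus $u_k$ may depend both on the regressor and on the measurement errors. For a stationary sequence $Z_k$ built from these innovations, let
\[
Z_k^{(m)}=\E(Z_k\mid\eta_j,\zeta_j:\ k-m<j\le k).
\]

\begin{assumption}\label{A3}
For a known integer $q\ge1$ and unknown constants $C$ and $\gamma\in(0,1]$, each of the sequences $Z=\Delta^{q-1}X,\ v,\ u,\ \ep$ satisfies $\|Z_0\|_2\le C$ and $\|Z_0-Z_0^{(m)}\|_2\le Cm^{-\gamma}$ for all $m$ and $N$.
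\end{assumption}

For an integer $M\ge2$, let $\cF_M$ be the set of real functions $g$ with
\[
|g(x)|\le M\jp{x}^M,\qquad|g(x+t)-g(x)|\le M\jp{x}^M|t|^{1/M}\qquad(x\in\R,\ |t|\le1).
\]
Let $\cP_M$ be the set of distributions with mean zero and $\int e^{|x|/M}dp(x)\le2$. Both families increase with $M$, and we denote their unions by $\cF$ and $\cP$. The distribution $p$ of $\ep_0$ lies in $\cP$. Each $\cP_M$ is weakly compact, and each $\cF_M$ is compact for the metric
\[
\rho(f,g)=\sum_{j\ge1}2^{-j}\min\Big\{1,\sup_{|x|\le j}|f(x)-g(x)|\Big\}
\]
of locally uniform convergence.

\begin{assumption}\label{A4}
The regression function $f$ belongs to $\cF$.
\end{assumption}

\begin{remark}
As $\gamma$ may be arbitrarily small, $v_k$, $u_k$ and $\ep_k$ may all be stationary fractionally integrated processes. Under LM, and under SLM with $d<1/2$, the condition on $X$ holds with $q=1$. For tempered fractional noise, where $\phi_l=\Gamma(l+d)/\{\Gamma(d)\,l!\}$, the moving average coefficients of $\Delta^{q-1}X$ are $O(l^{d-q})$ uniformly in $\lambda\le1$. Any $q>d+1/2$ then works, so only an upper bound on $d$ is needed. If Assumption \ref{A3} holds for $q$, it holds for $q+1$.
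\end{remark}

\begin{remark}
The series $w_k$ alone does not determine $p$. For example, if $v_k$ and $\ep_k$ are Gaussian autoregressions independent of each other and of the trend, they can be interchanged without changing $w_k$. The responses have to be used.
\end{remark}

\section{Background on Regression with Measurement Errors}\label{Background}

\subsection{Kernel smoothing on a proxy}

Over a bounded range, the visits of an integrated series are asymptotically spread like Lebesgue measure and are independent of the stationary variables in the model. This is why additive endogeneity is harmless. It is also why a kernel regression on a proxy for $x_k$ converges to an average of translates of $f$. \cite{KP} proved this for a wrongly lagged regressor, and \cite{WPK} for latent regressors, including mismeasured ones. The latter is the work closest to ours. It describes the limit of the misspecified fit, whereas our aim is to recover $f$.

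\subsection{Repeated measurements}

With two independent measurements of a variable, the logarithmic derivative of an unknown characteristic function is a ratio of observable quantities \citep{Kot}. \cite{LV} and \cite{S04} built estimators on identities of this type. \cite{S07} obtained related equations from an instrument, using generalized functions to cover nonintegrable $f$. The use of lags as additional measurements is familiar in linear models \citep{GH}. We combine these ideas with the independence of level and increments described above. Two points need new arguments: no fixed lag gives an independent measurement, and $\FT f$ may vanish on arbitrary sets, so that one cannot divide by it.

\section{Lagged Measurement Methodology}\label{Method}

\subsection{Construction of the statistics}

Set
\[
J=\lceil N^{1/\log\log N}\rceil,\quad h=J^{-q-1},\quad r_N=\lceil(\log\log N)^{1/2}\rceil,\quad\tau_N=\exp\Big\{-\frac{\log N}{(\log\log N)^2}\Big\}.
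\]
With the long differences $D_k=\Delta_J^qw_k$, define the weighted kernel ratio
\begin{equation}\label{Gam}
\hat\Gamma(z,\omega)=\frac{\sum_{k=qJ+1}^NK(z-w_k)\,y_k\,e^{\ii\omega D_k}}{\sum_{k=qJ+1}^NK(w_k)\,e^{\ii\omega D_k}} .
\end{equation}
The bandwidth is fixed at one. Put $\hat G_0(z)=\hat\Gamma(z,0)$ and
\[
\hat G_r(z)=h^{-r}\sum_{j=0}^r(-1)^{r-j}\binom rj\,\partial_z\hat\Gamma(z,jh),\qquad r\ge1 .
\]
Forming the ratio removes the local time and the distribution of the increments of $x_k$. Differentiating in $z$ removes the contribution of $u_k$. The long lag removes the serial dependence of $\ep_k$. What remains depends only on $(f,p)$. To describe it, let $F=f*K$, let $\ep$ have distribution $p$, and define
\begin{equation}\label{G}
\begin{gathered}
G_0(z)=\E F(z-\ep),\qquad G(z,\omega)=\frac{\E\{F'(z-\ep)e^{\ii\omega\ep}\}}{\E e^{\ii\omega\ep}},\\
G_r(z)=\partial_\omega^rG(z,0),\qquad r\ge1.
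\end{gathered}
\end{equation}
We write $G_r[f,p]$ to display the parameters. For a function $g$ on $\R$, let $\|g\|_{(M)}=\int|g(z)|\jp{z}^{-M-5}dz$.

\begin{proposition}\label{prop.G}
Under Assumptions \ref{A1}--\ref{A3}, for each $M\ge2$,
\[
\sup_{f\in\cF_M}P\Big(\max_{0\le r\le r_N}\|\hat G_r-G_r[f,p]\|_{(M)}>\tau_N\Big)\to0\quad\text{as }N\to\infty .
\]
\end{proposition}

\subsection{Identification of the regression function}

Call $f$ \textit{exceptional} if $f(x)=\beta x+\per(x)$ for a constant $\beta$ and a nonconstant periodic function $\per$. For such $f$ and $b\in\R$, put $f_b(x)=\beta x+\per(x-b)$. No polynomial is exceptional, and neither is any concave, convex or integrable function.

\begin{theorem}\label{thm.id}
\begin{itemize}
\item[(a)] Suppose that two models satisfying Assumptions \ref{A1}--\ref{A4}, with parameters $(f,p)$ and $(g,\tilde p)$, give the same distribution to $\{(w_k,y_k)\}_{k\le N}$ for every $N$. If $f$ is not exceptional, then $g=f$, and if $f$ is not affine either, then $\tilde p=p$. If $f$ is exceptional, then $g=f_b$ for some $b$.
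\item[(b)] For every exceptional $f\in\cF$ and every $b\in\R$, there are two models satisfying the assumptions that have regression functions $f$ and $f_b$ and generate the same data.
\end{itemize}
\end{theorem}

The two models in (a) may differ in their memory, their endogeneity and all their other features. The proof shows that every frequency present in $f'$ is a period of the logarithmic derivative of $\varphi_p/\varphi_{\tilde p}$. A nonconstant meromorphic function has only a discrete group of real periods, which is why the exceptions are periodic.

\subsection{Estimation and specification testing}

Consider the pairs of complexity $M$ that fit the statistics,
\begin{equation}\label{CM}
\mathcal{C}_M=\Big\{(g,\tilde p)\in\cF_M\times\cP_M:\ \max_{0\le r\le r_N}\|\hat G_r-G_r[g,\tilde p]\|_{(M)}\le\tau_N\Big\}.
\end{equation}
These sets are compact. Let $(\hat f,\hat p)$ be a measurable selection from the first nonempty one. If there is none, or if a denominator in (\ref{Gam}) vanishes, define the estimator arbitrarily. The only input besides the data is $q$.

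Now let $\mathcal{N}$ be a nonempty subset of $\cF$ that is closed in $(\cF,\rho)$. Examples are the polynomials of at most a given degree, the concave members of $\cF$, and its nondecreasing members. Let $\hat M_{\mathcal{N}}$ be the least $M$ for which $\mathcal{C}_M$ contains a pair with $g\in\mathcal{N}$. We reject the hypothesis $f\in\mathcal{N}$ if there is no such $M$, or if
\[
\hat M_{\mathcal{N}}\,\inf_{g\in\mathcal{N}}\rho(\hat f,g)>1 .
\]

\begin{theorem}\label{thm.est}
Suppose that Assumptions \ref{A1}--\ref{A4} hold.
\begin{itemize}
\item[(a)] If $f$ is not exceptional, then $\rho(\hat f,f)\xrightarrow{P}0$. If $f$ is not affine either, then $\hat p\to p$ weakly in probability. If $f$ is exceptional, then $\inf_b\rho(\hat f,f_b)\xrightarrow{P}0$.
\item[(b)] If $f$ is not exceptional, the probability of rejection tends to zero when $f\in\mathcal{N}$ and to one when $f\notin\mathcal{N}$.
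\end{itemize}
\end{theorem}

The limits in (b) are for each fixed model. We do not claim uniform control of size.

\subsection{Rate of convergence}

Rates require further restrictions. Let $\cP_M^*$ be the set of distributions with mean zero such that
\[
\int e^{x^2/M}dp(x)\le2,\qquad|\varphi_p(t)|\ge e^{-Mt^2}\quad(t\in\R).
\]
The union of these sets contains every centered normal distribution, and every scale mixture of them with bounded scale. Compute $\hat f$ as before, with $\cP_M^*$ in place of $\cP_M$ in (\ref{CM}). Fix a kernel $\Lambda$ whose Fourier transform is real, even, smooth, supported in $[-1,1]$ and equal to one near zero. Define
\[
\hat f^*=\hat f*\Lambda_T,\qquad\Lambda_T(x)=T\Lambda(Tx),\qquad T=\frac{(\log N)^{1/2}}{(\log\log N)^3}.
\]

Let $s>0$, $l=\lceil s\rceil-1$, and $I=(t_1,t_2)$ with $0<t_1<t_2<\infty$. The class $\mathcal{H}(s,M,I)$ consists of those $f\in\cF_M$ for which $|f^{(l)}(x)-f^{(l)}(x')|\le M|x-x'|^{s-l}$ for all $x,x'$, and
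\begin{equation}\label{spec}
\mathrm{Re}(c\,\FT f)\ge1/M\ \text{ on }I\quad\text{for some complex }c\text{ with }|c|=1 .
\end{equation}
The inequality is meant in the sense of distributions. If $f$ is not a polynomial and one of $f,f',f'',\ldots$ is integrable, then $\FT f$ is continuous and not identically zero on $(0,\infty)$, so (\ref{spec}) holds for some $I$ and $M$. We measure error on an expanding interval, by
\[
\mathrm{err}(\tilde f,f)=\sup_{|x|\le\log^2N}|\tilde f(x)-f(x)| .
\]

\begin{theorem}\label{thm.rate}
Suppose that Assumptions \ref{A1}--\ref{A3} hold, and fix $s$ and $I$.
\begin{itemize}
\item[(a)] If $p\in\bigcup_M\cP_M^*$, then for each $M$ there is a constant $C$ such that
\[
\sup_{f\in\mathcal{H}(s,M,I)}P\big\{\mathrm{err}(\hat f^*,f)>C(\log N)^{-s/2}(\log\log N)^{3s}\big\}\to0 .
\]
If instead $f$ is a fixed polynomial, then $\mathrm{err}(\hat f^*,f)=o_p\{(\log N)^{-A}\}$ for every $A$.
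\item[(b)] Let all the $v_k$, $\ep_k$, $u_k$ be independent standard normal variables, independent of the trend, and let the whole model apart from $f$ be known. For $M$ large enough,
\[
\liminf_{N\to\infty}\ \inf_{\tilde f}\ \sup_{f\in\mathcal{H}(s,M,I)}P\big\{\mathrm{err}(\tilde f,f)\ge(16\log N)^{-s/2}\big\}\ge\frac12,
\]
where the infimum is over all estimators.
\end{itemize}
\end{theorem}

The estimator does not use $s$, $M$ or $I$. The rate $(\log N)^{-s/2}$ is the one found by \cite{FT} for independent data with normal measurement errors of known variance. For normal measurement errors, then, the unknown distribution, the serial dependence and the endogeneity together cost at most a power of $\log\log N$ relative to that benchmark. The polynomial extrapolation in the proof of (a) is taken from \cite{Mei} and \cite{GLL}.

\section{Implications for the Carbon Kuznets Curve}\label{Carbon}

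The Kuznets hypothesis says that emissions first rise and then fall with income, so the turning point is of central interest. Measurement error can move it or hide it. For the cubic $f(x)=3x-x^3$ and an error of variance $\sigma_\ep^2$,
\[
(f*p)(x)=3(1-\sigma_\ep^2)x-x^3+\E\ep_0^3 .
\]
The local maximum moves from $1$ to $(1-\sigma_\ep^2)^{1/2}$, and it disappears when $\sigma_\ep\ge1$. The blurred curve is still a cubic, so its form gives no warning. By contrast, suppose that $f$ is nonexceptional and has a unique maximizer on a given compact interval. Under the assumptions of Theorem \ref{thm.est}, any maximizer of $\hat f$ on that interval is then consistent for it.

Since arbitrary correlation between $u_k$ and the regressor is harmless, one might hope that the same is true of $\ep_k$. It is not.

\begin{theorem}\label{thm.no}
Let $f(x)=-|x|$, and let $g$ be any Lipschitz function that equals $f$ outside a bounded interval. There are i.i.d.\ pairs $(\ep_k,u_k)$ and i.i.d.\ pairs $(\tilde\ep_k,\tilde u_k)$, with mean zero and an exponential moment, and independent of the trend, with the following property. Model (\ref{reg}) with $(f,\ep_k,u_k)$ and $v_k=-\ep_k$ generates the same distribution of data as model (\ref{reg}) with $(g,\tilde\ep_k,\tilde u_k)$ and $v_k=-\tilde\ep_k$.
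\end{theorem}

These models satisfy all our assumptions except the independence of the measurement error and the cycle. The function $g$ can be an inverted U with its peak at any prescribed point.

\section{Concluding Remarks}\label{Conclusion}

An integrated regressor was known to make instruments unnecessary under additive endogeneity. We have shown that, under Assumptions \ref{A1}--\ref{A4}, it also makes side information unnecessary under classical measurement error, even when the two problems occur together and both errors have long memory. The only possible loss is the phase of a function that is linear plus periodic.

Our results establish what the data can determine. The estimator requires a search over function classes, and its tuning sequences were chosen to cover all the models at once. They are not intended for short annual series. A practical algorithm, calibration at a prescribed level, and regressors with drift are not treated here.

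\begin{thebibliography}{99}
\small
\bibitem[Adusumilli and Otsu(2018)]{AO} Adusumilli, K. and Otsu, T. (2018) Nonparametric instrumental regression with errors in variables. {\it Econometric Theory} 34, 1256--1280.
\bibitem[Davydov(1970)]{Dav} Davydov, Yu. A. (1970) The invariance principle for stationary processes. {\it Theory of Probability and Its Applications} 15, 487--498.
\bibitem[Fan and Truong(1993)]{FT} Fan, J. and Truong, Y. K. (1993) Nonparametric regression with errors in variables. {\it The Annals of Statistics} 21, 1900--1925.
\bibitem[Gassiat et al.(2022)]{GLL} Gassiat, \'E., Le Corff, S. and Leh\'ericy, L. (2022) Deconvolution with unknown noise distribution is possible for multivariate signals. {\it The Annals of Statistics} 50, 303--323.
\bibitem[Griliches and Hausman(1986)]{GH} Griliches, Z. and Hausman, J. A. (1986) Errors in variables in panel data. {\it Journal of Econometrics} 31, 93--118.
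\bibitem[Jeganathan(2004)]{Jeg} Jeganathan, P. (2004) Convergence of functionals of sums of r.v.s to local times of fractional stable motions. {\it The Annals of Probability} 32, 1771--1795.
\bibitem[Kasparis and Phillips(2012)]{KP} Kasparis, I. and Phillips, P. C. B. (2012) Dynamic misspecification in nonparametric cointegrating regression. {\it Journal of Econometrics} 168, 270--284.
\bibitem[Kotlarski(1967)]{Kot} Kotlarski, I. (1967) On characterizing the gamma and the normal distribution. {\it Pacific Journal of Mathematics} 20, 69--76.
\bibitem[Li and Vuong(1998)]{LV} Li, T. and Vuong, Q. (1998) Nonparametric estimation of the measurement error model using multiple indicators. {\it Journal of Multivariate Analysis} 65, 139--165.
\bibitem[Meister(2007)]{Mei} Meister, A. (2007) Deconvolving compactly supported densities. {\it Mathematical Methods of Statistics} 16, 63--76.
\bibitem[Mosaferi and Kaiser(2022)]{MK} Mosaferi, S. and Kaiser, M. S. (2022) Nonparametric cointegrating regression functions with endogeneity and semi-long memory. {\it arXiv:2111.00972}.
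\bibitem[Mosaferi et al.(2023)]{MKN} Mosaferi, S., Kaiser, M. S. and Nordman, D. J. (2023) Properties of test statistics for nonparametric cointegrating regression functions based on subsamples. {\it arXiv:2312.16162}.
\bibitem[Sabzikar and Surgailis(2018)]{SS} Sabzikar, F. and Surgailis, D. (2018) Invariance principles for tempered fractionally integrated processes. {\it Stochastic Processes and their Applications} 128, 3419--3438.
\bibitem[Schennach(2004)]{S04} Schennach, S. M. (2004) Nonparametric regression in the presence of measurement error. {\it Econometric Theory} 20, 1046--1093.
\bibitem[Schennach(2007)]{S07} Schennach, S. M. (2007) Instrumental variable estimation of nonlinear errors-in-variables models. {\it Econometrica} 75, 201--239.
\bibitem[Schennach and Hu(2013)]{SH} Schennach, S. M. and Hu, Y. (2013) Nonparametric identification and semiparametric estimation of classical measurement error models without side information. {\it Journal of the American Statistical Association} 108, 177--186.
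\bibitem[Wang and Phillips(2009a)]{WP09a} Wang, Q. and Phillips, P. C. B. (2009a) Asymptotic theory for local time density estimation and nonparametric cointegrating regression. {\it Econometric Theory} 25, 710--738.
\bibitem[Wang and Phillips(2009b)]{WP09b} Wang, Q. and Phillips, P. C. B. (2009b) Structural nonparametric cointegrating regression. {\it Econometrica} 77, 1901--1948.
\bibitem[Wang and Phillips(2012)]{WP12} Wang, Q. and Phillips, P. C. B. (2012) A specification test for nonlinear nonstationary models. {\it The Annals of Statistics} 40, 727--758.
\bibitem[Wang and Phillips(2016)]{WP16} Wang, Q. and Phillips, P. C. B. (2016) Nonparametric cointegrating regression with endogeneity and long memory. {\it Econometric Theory} 32, 359--401.
\bibitem[Wang et al.(2021)]{WPK} Wang, Q., Phillips, P. C. B. and Kasparis, I. (2021) Latent variable nonparametric cointegrating regression. {\it Econometric Theory} 37, 138--168.
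\bibitem[Wang et al.(2018)]{WWZ} Wang, Q., Wu, D. and Zhu, K. (2018) Model checks for nonlinear cointegrating regression. {\it Journal of Econometrics} 207, 261--284.
\end{thebibliography}

\newpage
\appendix
\begin{center}{\Large Supplementary Material}\end{center}

\section{Technical Details and Proofs}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

Throughout, $N$ is large. Constants $C$ may depend on the distributions and coefficients in the model and on the function classes. They do not depend on $N$, on time indices, on $m$, $z$ or $\omega$, or on the member of the class. We often use $\jp{x+y}\le\jp{x}\jp{y}$ and $\jp{x+y}^{-1}\le\jp{x}^{-1}\jp{y}$. We extend $S_k$ to all integers by $S_0=0$ and $\Delta S_k=X(k)$, so that $D_k$ is stationary for each $N$.

\subsection{Ratio limits}

Let $A_j=\sum_{l=0}^je^{-\lambda l}\phi_l$. For $0\le j<k$, this is the coefficient of $\xi(k-j)$ in $S_k$. With the convention $1/0=\infty$, put
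\[
s_k=k^{1/2}\min(k,1/\lambda)^d,\qquad n=N/s_N .
\]
Let $H=1/2+d$ under LM and $H=1/2$ otherwise. By Assumption \ref{A1}, $n$ exceeds a positive power of $N$. Also, for $j$ beyond a fixed index, $|A_j|$ lies between two constant multiples of $\min(j,1/\lambda)^d$. For fixed $\theta\in(0,1]$,
\begin{equation}\label{sum}
\sum_{k\le\theta N}s_k^{-1}\le C\theta^{1-H}n+o(n).
\end{equation}
This is immediate if $\lambda=0$. Under SLM, the terms with $k>1/\lambda$ contribute at most $2\theta^{1/2}n$, and the others contribute $O(\lambda^{d-1/2}+\log N)=o(n)$.

We use one published limit theorem \citep{Dav,SS}. Under Assumption \ref{A1}, the finite-dimensional distributions of $S_{\lfloor Nt\rfloor}/s_N$ converge to those of $\sigma B_H(t)$, where $\sigma>0$ and $B_H$ is fractional Brownian motion. The first three lemmas follow the pattern of \cite{Jeg} and \cite{WP09a}. We give proofs because we need explicit error bounds.

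\begin{lemma}\label{L1}
There is an integer $m_0$ with the following property. Let $k\ge m_0$, and let $\mathcal{I}\subset\{j:k/2\le j<k\}$ have at least $k/5$ elements. Then the sum of $\sum_{j\in\mathcal{I}}A_j\xi(-j)$ and any independent variable has a density $\pi$ with $\sup|\pi|\le C/s_k$ and $\sup|\pi'|\le C/s_k^2$.
\end{lemma}

\noindent\textbf{Proof.} Near zero, $|\varphi(t)|\le e^{-t^2/4}$, and elsewhere $|\varphi|$ is bounded away from one. With the integrability of $\jp{t}|\varphi(t)|$, this gives $\int|t|^r|\varphi(t)|^ldt\le Cl^{-(r+1)/2}$ for $r=0,1$ and $l\ge1$. By H\"older's inequality with $l=|\mathcal{I}|$,
\[
\int|t|^r\prod_{j\in\mathcal{I}}|\varphi(A_jt)|\,dt\le C\Big(l^{1/2}\min_{j\in\mathcal{I}}|A_j|\Big)^{-r-1}\le Cs_k^{-r-1}.
\]
Fourier inversion completes the proof. \QEDA

\begin{lemma}\label{L2}
Let $m\ge m_0$. Let the random function $\Psi_k(\cdot)$ and the variable $U_k$ be obtained by applying a map that does not depend on $k$ to $(\eta_j,\zeta_j)_{k-m<j\le k}$. Suppose that $\E\int\Psi_k(x)\,dx=0$ and $|\Psi_k(x)|\le U_k\bar\Psi(x)$, where $\E U_k^2\le1$, $\bar\Psi\le1$, $\int\bar\Psi\le1$ and $\int|x|\bar\Psi(x)\,dx\le R$. Then
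\[
\E\Big|\sum_{k=2m+1}^N\Psi_k(S_k)\Big|^2\le Cn\Big\{m+\sum_{t=1}^N\min\Big(\frac1{s_t},\frac{R+s_m}{s_t^2}\Big)\Big\}.
\]
\end{lemma}

\noindent\textbf{Proof.} For $k>2m$, the variable $U_k$ does not involve $\eta_j$ for $1\le j\le k/2$. Conditioning on all the other innovations and applying Lemma \ref{L1} gives $\E|\Psi_k(S_k)|^r\le C/s_k$ for $r=1,2$. By (\ref{sum}), the pairs of indices at distance at most $2m$ contribute at most $Cmn$.

Suppose $t=l-k>2m$, and let $\mathcal{A}_k$ be generated by the innovations up to time $k$. Write $S_l=V_1+V_2+V_3$, where
\[
V_2=\sum_{j=m}^{t-1}A_j\xi(l-j),\qquad V_3=\sum_{j=0}^{m-1}A_j\xi(l-j),
\]
and $V_1$ is $\mathcal{A}_k$-measurable. The objects $\mathcal{A}_k$, $V_2$ and $(V_3,\Psi_l,U_l)$ are independent. If $\pi$ is the density of $V_2$, the centering of $\Psi_l$ gives
\[
\E\{\Psi_l(S_l)\mid\mathcal{A}_k\}=\E\Big[\int\Psi_l(x)\{\pi(x-V_1-V_3)-\pi(-V_1)\}\,dx\ \Big|\ \mathcal{A}_k\Big].
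\]
By Lemma \ref{L1}, the difference of densities is at most $C\min\{1/s_t,(|x|+|V_3|)/s_t^2\}$ in modulus. Also $\E U_l|V_3|\le\|V_3\|_2\le Cs_m$. Hence
\[
\big|\E\,\overline{\Psi_k(S_k)}\,\Psi_l(S_l)\big|\le Cs_k^{-1}\min\{1/s_t,(R+s_m)/s_t^2\}.
\]
Summing over $k$ and $t$ proves the lemma. \QEDA

\begin{lemma}\label{L3}
The sum $L_N=\sum_{k=1}^NK(S_k)$ satisfies $\E L_N\le Cn$ and $n/L_N=O_p(1)$.
\end{lemma}

\noindent\textbf{Proof.} The first claim follows from Lemma \ref{L1} and (\ref{sum}). Put $K_R(x)=K(x/R)/R$ and take $R=\delta s_N$ for a fixed $\delta>0$. Apply Lemma \ref{L2} to $(K-K_R)/2$ with $m=m_0$, and split the sum over $t$ at $\theta N$. Since $s_t\ge\theta^{1/2+d}s_N$ for $t\ge\theta N$, we get
\[
\limsup_{N\to\infty}\ \E\Big|\frac{L_N}n-\frac1N\sum_{k=1}^NK_\delta(S_k/s_N)\Big|^2\le C(\theta^{1-H}+\delta\theta^{-1-2d}).
\]
As $\theta$ is arbitrary, the left side tends to zero with $\delta$.

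For fixed $\delta$, the average inside is bounded, and its moments converge to those of $\int_0^1K_\delta\{\sigma B_H(t)\}dt$ by finite-dimensional and dominated convergence. As $\delta\to0$, this integral tends to $L(1,0)/\sigma$, where $L$ is the local time of $B_H$. Thus $L_N/n$ converges in distribution to $L(1,0)/\sigma$.

It remains to recall why $L(1,0)>0$ almost surely. The events $\{L(t,0)>0\}$ increase with $t$ and, by self-similarity, have the same positive probability. They therefore coincide almost surely and are invariant under rescaling. Rescaling is ergodic, because the stationary Gaussian process $e^{-Ht}B_H(e^t)$ has covariance tending to zero. \QEDA

\begin{lemma}\label{L4}
For each $M\ge2$ there is $\delta>0$ such that, for $f\in\cF_M$, $z\in\R$, real $\omega$ with $|\omega|\le J^{-q}$, and $\kappa\in\{K,K'\}$,
\[
\E\Big|\sum_{k=qJ+1}^N\kappa(z-w_k)y_ke^{\ii\omega D_k}-\mu L_N\Big|\le C\jp{z}^{M+3}nN^{-\delta},
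\]
where $\mu=\E[\{(f*\kappa)(z-\ep_0)+u_0\int\kappa\}e^{\ii\omega D_0}]$.
\end{lemma}

\noindent\textbf{Proof.} For $\mathbf{Z}=(v,\ep,u,\vartheta)$, define
\[
\Phi(x,\mathbf{Z})=\jp{z}^{-M-3}\kappa(z-x-v-\ep)\{f(x+v)+u\}e^{\ii\vartheta}.
\]
With $\mathbf{Z}_k=(v_k,\ep_k,u_k,\omega D_k)$, the $k$th summand is $\jp{z}^{M+3}\Phi(S_k,\mathbf{Z}_k)$, and
\[
\mu=\jp{z}^{M+3}\mu_\infty,\qquad\mu_\infty=\E\int\Phi(x,\mathbf{Z}_0)\,dx .
\]
Since $|\kappa(x)|+|\kappa'(x)|\le C\jp{x}^{-M-3}$, the definition of $\cF_M$ gives
\begin{align}
|\Phi(x,\mathbf{Z})|&\le C\jp{x}^{-3}(1+|v|+|\ep|)^{2M+3}\jp{u},\label{env}\\
|\Phi(x,\mathbf{Z})-\Phi(x,\mathbf{Z}')|&\le C\jp{x}^{-3}U^{2M+3}\{|u-u'|+\jp{u}\varrho^{1/M}\},\label{hol}
\end{align}
where $U=1+|v|+|v'|+|\ep|+|\ep'|$ and $\varrho=\min(1,|v-v'|+|\ep-\ep'|+|\vartheta-\vartheta'|)$.

Take $m=\lceil n^{1/(2+2d)}\rceil$. It exceeds a positive power of $N$, so $m\ge2qJ$. The variable $\Delta_J^qS_k$ is a sum of $J^q$ terms $\Delta^{q-1}X(k-j)$ with $0\le j\le qJ$. Also, $\Delta_J^q(v_k+\ep_k)$ has $q+1$ terms with lags at most $qJ$. Since $|\omega|\le J^{-q}$, Assumption \ref{A3} shows that every coordinate of $\mathbf{Z}_k-\mathbf{Z}_k^{(m)}$ has $L^2$ norm at most $Cm^{-\gamma}$.

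We must transfer this bound to the times at which $S_k$ is small. For $k>2m$, let $dQ_k=s_k\jp{S_k}^{-3}dP$. By Lemma \ref{L1}, this measure has mass at most $C$. We claim that if $Z$ is a linear form in the $\eta_j$ plus a centered function of the $\zeta_j$, then
\begin{equation}\label{transfer}
\int|Z|^r\,dQ_k\le C_r\,\E|Z|^r,\qquad r\ge1 .
\end{equation}
Split $Z$ into the part involving $\eta_j$ with $j$ even, the part with $j$ odd, and the function of the $\zeta_j$. Each part is a conditional expectation of $Z$, so its $r$th absolute moment is at most that of $Z$. Each part is also free of either all even or all odd $\eta_j$ with $1\le j\le k/2$. Given the remaining innovations, $S_k$ has a density bounded by $C/s_k$, by Lemma \ref{L1}. This proves (\ref{transfer}).

The coordinates of $\mathbf{Z}_k$, of $\mathbf{Z}_k^{(m)}$ and of their difference are all of this form. Apply H\"older's inequality under $Q_k$ to (\ref{hol}), with exponents $(2,2)$ for the first term and $(4,2,4)$ for the second. As $4/M\le2$, we obtain
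\begin{equation}\label{trunc}
\E|\Phi(S_k,\mathbf{Z}_k)-\Phi(S_k,\mathbf{Z}_k^{(m)})|\le Cm^{-\gamma/M}/s_k .
\end{equation}
The same calculation under $P$ shows that $\mu_m=\E\int\Phi(x,\mathbf{Z}_0^{(m)})\,dx$ satisfies $|\mu_m-\mu_\infty|\le Cm^{-\gamma/M}$.

Now put $\Psi_k(x)=\Phi(x,\mathbf{Z}_k^{(m)})-\mu_mK(x)$. By (\ref{env}) and the moment conditions, including $\alpha>2$, a constant multiple of $\Psi_k$ satisfies Lemma \ref{L2} with $\bar\Psi(x)=\jp{x}^{-3}$ and $R=1$. Since $s_t^2\ge t$ and $m+s_m\le2m^{1+d}\le Cn^{1/2}$,
\[
\E\Big|\sum_{k=2m+1}^N\Psi_k(S_k)\Big|\le Cn^{3/4}(\log N)^{1/2}.
\]
By (\ref{env}), the terms with $k\le2m$ contribute at most $Cm$. Combining these bounds with (\ref{trunc}), (\ref{sum}) and $\E L_N\le Cn$, the expectation in the lemma is at most
\[
C\jp{z}^{M+3}\{m+nm^{-\gamma/M}+n^{3/4}(\log N)^{1/2}\}.
\]
This has the required order. \QEDA

\noindent\textbf{Proof of Proposition \ref{prop.G}.} All bounds below are uniform over $f\in\cF_M$. Consider $\omega=jh$ with $0\le j\le r_N$. Then $|\omega|\le J^{-q}$, and $\|D_0\|_2\le CJ^q$ gives $|\E e^{\ii\omega D_0}-1|\le Cr_N/J\to0$. Apply Lemma \ref{L4} to the numerator of (\ref{Gam}) and to its derivative in $z$. Apply it also to the denominator, by taking $f=1$, $u_k=0$ and $z=0$. Since $\E u_0=0$ and $\int K'=0$, Markov's inequality and Lemma \ref{L3} give
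\begin{equation}\label{stat}
\|\hat G_0-G_0\|_{(M)}+\max_{0\le j\le r_N}\|\partial_z\hat\Gamma(\cdot,jh)-G^J(\cdot,jh)\|_{(M)}=O_p(r_NN^{-\delta}),
\end{equation}
where $G^J(z,\omega)=\E\{F'(z-\ep_0)e^{\ii\omega D_0}\}/\E e^{\ii\omega D_0}$.

Write $D_0=\ep_0+R_J+\Delta_J^qx_0$, with $R_J=\sum_{j=1}^q(-1)^j\binom qj\ep_{-jJ}$. The last term of $D_0$ is independent of the measurement errors, so its characteristic function cancels:
\begin{equation}\label{GJ}
G^J(z,\omega)=\frac{\E\{F'(z-\ep_0)e^{\ii\omega(\ep_0+R_J)}\}}{\E e^{\ii\omega(\ep_0+R_J)}} .
\end{equation}
We use (\ref{GJ}) to define $G^J$ for complex $\omega$. By the exponential moment, there is a disc about zero, independent of $J$, on which the ratios in (\ref{G}) and (\ref{GJ}) are analytic and their denominators have modulus at least $1/2$. The same is true with $\ep_0^{(J)}$ in place of $\ep_0$. Because $|F'(z)|+|F''(z)|\le C\jp{z}^M$, the ratios are bounded on this disc by $C\jp{z}^M$. By the mean value theorem and the Cauchy--Schwarz inequality, replacing $\ep_0$ by $\ep_0^{(J)}$ changes each of them by at most $C\jp{z}^MJ^{-\gamma}$, provided the disc is small enough. After this replacement the two ratios are equal, since $\ep_0^{(J)}$ is independent of $R_J$. Hence $|G^J-G|\le C\jp{z}^MJ^{-\gamma}$ on the disc.

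The $r$th difference quotient of $G^J(z,\cdot)$ at zero with step $h$ is an average of $\partial_\omega^rG^J(z,\omega)$ over $[0,rh]$. By Cauchy's estimates, it differs from $G_r(z)$ by at most $C^{r+1}(r+2)!\jp{z}^M(J^{-\gamma}+h)$. For $r\le r_N$ we have $C^{r+1}(r+2)!=O(\log N)$. Differencing multiplies the error in (\ref{stat}) by at most $(2/h)^{r_N}=N^{o(1)}$. The maximum in the proposition is therefore
\[
O_p(N^{-\delta+o(1)})+O(J^{-\gamma}\log N)=o_p(\tau_N).
\]
\QEDA

\subsection{Identification and consistency}

\begin{lemma}\label{L5}
Let $f,g\in\cF$ and $p,\tilde p\in\cP$, and suppose that $G_r[f,p]=G_r[g,\tilde p]$ for all $r\ge0$. Then either $(g,\tilde p)=(f,p)$, or
\[
f(x)=\beta x+\per(x),\qquad g(x)=\beta x+\per(x-b)
\]
for some $\beta,b\in\R$ and a periodic, possibly constant, function $\per$.
\end{lemma}

\noindent\textbf{Proof.} We have $G(z,0)=G_0'(z)$, and $G(z,\cdot)$ is analytic in a disc that does not depend on $z$. Thus both pairs give the same $G(z,\omega)$ for all $z$ and all $\omega$ in a real interval $\Omega$ about zero, on which $\varphi_p\varphi_{\tilde p}\ne0$. Put $\nu=\FT(f')$ and $\tilde\nu=\FT(g')$. Take Fourier transforms in $z$ and cancel the nonvanishing factor $\FT K$. As distributions in $t$,
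\[
\frac{\varphi_p(t+\omega)}{\varphi_p(\omega)}\,\nu=\frac{\varphi_{\tilde p}(t+\omega)}{\varphi_{\tilde p}(\omega)}\,\tilde\nu,\qquad\omega\in\Omega .
\]
Both characteristic functions are analytic in a strip about the real axis. Hence $a=\varphi_p/\varphi_{\tilde p}$ and $\ell=a'/a$ are meromorphic there. We have $a(0)=1$, and $\ell(0)=0$ because both means are zero.

Fix $t_0\in\R$. Zeros are isolated, so we can choose $\omega_1\in\Omega$ with $(\varphi_p\varphi_{\tilde p})(t_0+\omega_1)\ne0$. For $\omega$ near $\omega_1$, and on a neighborhood of $t_0$,
\begin{equation}\label{loc}
\tilde\nu=\frac{a(t+\omega)}{a(\omega)}\,\nu .
\end{equation}
The left side does not involve $\omega$. Differentiating in $\omega$ and cancelling the nonvanishing ratio gives
\begin{equation}\label{key}
\{\ell(t+\omega)-\ell(\omega)\}\,\nu=0
\end{equation}
on the same neighborhood.

Suppose first that $\ell$ is constant. Then $\ell=0$, so $a=1$ and $\tilde p=p$. Since $t_0$ was arbitrary, (\ref{loc}) gives $\tilde\nu=\nu$. Thus $g-f$ is constant, and equality of the functions $G_0$ shows that $g=f$.

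Suppose now that $\ell$ is not constant. Its real periods, together with zero, form a discrete subgroup $\Pi$ of $\R$. If $t_0$ lies in the support of $\nu$, then (\ref{key}) forces $\ell(t_0+\omega)=\ell(\omega)$ for $\omega$ near $\omega_1$, and so $t_0\in\Pi$. Choose such an $\omega$ with $\ell'(\omega)\ne0$. The factor in (\ref{key}) then has a simple zero at $t_0$, so near $t_0$ the distribution $\nu$ is a multiple of the point mass at $t_0$. Therefore $\nu$ is a sum of point masses on $\Pi$.

Choose $P_0>0$ with $e^{\ii P_0t}=1$ on $\Pi$. Then $(e^{\ii P_0t}-1)\nu=0$, which says that $f'$ has period $P_0$. Hence $f(x)=\beta x+\per(x)$, where $\per$ has period $P_0$.

For $t\in\Pi$, the ratio $c(t)=a(t+\omega)/a(\omega)$ does not depend on $\omega$, since its logarithmic derivative vanishes. It follows that $c(t+t')=c(t)c(t')$ on $\Pi$. Moreover $a(-\omega)=\overline{a(\omega)}$ for real $\omega$, so $\overline{c(t)}=c(-t)=1/c(t)$. As $\Pi$ is cyclic, $c(t)=e^{\ii bt}$ on $\Pi$ for some real $b$. By (\ref{loc}), $\tilde\nu=e^{\ii bt}\nu$, and so $g(x)=\beta x+\per(x-b)+c_0$ for a constant $c_0$. Finally, average $G_0(z)-\beta z$ over one period for each of the two pairs. Since $K$, $p$ and $\tilde p$ have mean zero, this gives $c_0=0$. \QEDA

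\noindent\textbf{Proof of Theorem \ref{thm.id}.} (a) Compute the statistics with the larger of the two values of $q$. By Proposition \ref{prop.G}, each $\hat G_r$ converges in probability both to $G_r[f,p]$ and to $G_r[g,\tilde p]$. These continuous functions are therefore equal, and Lemma \ref{L5} applies.

(b) Let $P_0$ be a period of $\per$. We may assume $0<b<P_0$. Take any admissible $x_k$ and $u_k$ with $u_k^*=0$. Let the $\zeta_k$ be Bernoulli with mean $b/P_0$, and put $\ep_k=b-P_0\zeta_k$. This gives an admissible model with regression function $f$. Since $f_b(x_k+\ep_k)=f(x_k)+\beta\ep_k$, the same data satisfy
\[
y_k=f_b(w_k)+(u_k-\beta\ep_k).
\]
After appending $\ep_k$ to $\eta_k$, this is an admissible model with regression function $f_b$, cycle $v_k+\ep_k$ and no measurement error. \QEDA

\noindent\textbf{Proof of Theorem \ref{thm.est}.} For $r\ge1$, $G_r[g,\tilde p](z)$ is a linear combination of the integrals $\int x^j(g*K)'(z-x)\,d\tilde p(x)$, $j\le r$, whose coefficients are polynomials in the moments of $\tilde p$. Uniform integrability and dominated convergence show that $(g,\tilde p)\mapsto G_r[g,\tilde p]$ is continuous on the compact set $\cF_M\times\cP_M$ for the norm $\|\cdot\|_{(M)}$. The same holds for $r=0$.

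Choose $M_0$ with $(f,p)\in\cF_{M_0}\times\cP_{M_0}$, and fix $M_1\ge M_0$. By Proposition \ref{prop.G}, $(f,p)\in\mathcal{C}_{M_0}$ with probability tending to one. The norms $\|\cdot\|_{(M)}$ decrease with $M$. On this event, every $(g,\tilde p)\in\bigcup_{M\le M_1}\mathcal{C}_M$ therefore lies in $\cF_{M_1}\times\cP_{M_1}$ and satisfies
\begin{equation}\label{close}
\max_{0\le r\le r_N}\|G_r[g,\tilde p]-G_r[f,p]\|_{(M_1)}\le2\tau_N .
\end{equation}
This includes $(\hat f,\hat p)$. Since $r_N\to\infty$ and $\tau_N\to0$, any limit point of a sequence of such pairs satisfies the hypothesis of Lemma \ref{L5}. By compactness, the pairs satisfying (\ref{close}) approach the set of solutions described in that lemma, uniformly. This proves (a).

For (b), suppose first that $f\in\mathcal{N}$. Then $\hat M_{\mathcal{N}}\le M_0$ with probability tending to one, and the distance from $\hat f$ to $\mathcal{N}$ tends to zero in probability. If $f\notin\mathcal{N}$, that distance has a positive limit because $\mathcal{N}$ is closed. In this case the uniform convergence just proved also gives $P(\hat M_{\mathcal{N}}\le M_1)\to0$ for every $M_1$. Both claims follow. \QEDA

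\subsection{Rates}

\noindent\textbf{Proof of Theorem \ref{thm.rate}(a).} Enlarge $M$ so that $p\in\cP_M^*$, and write $(g,\tilde p)=(\hat f,\hat p)$. As in (\ref{close}), with probability tending to one uniformly in $f$, we have $(g,\tilde p)\in\cF_M\times\cP_M^*$ and
\[
\|h_r\|_{(M)}\le2\tau_N,\qquad h_r=G_r[f,p]-G_r[g,\tilde p],\quad r=0,1 .
\]
The rest of the argument is deterministic.

\textit{Step 1: a Wronskian is small on an interval.} We have
\[
\FT h_0=\FT K\,(\varphi_p\FT f-\varphi_{\tilde p}\FT g),\qquad\FT h_1=-\ii t\,\FT K\,(\varphi_p'\FT f-\varphi_{\tilde p}'\FT g).
\]
With $W=\varphi_p'\varphi_{\tilde p}-\varphi_p\varphi_{\tilde p}'$, elimination of $\FT g$ gives
\begin{equation}\label{wr}
-\ii t\,\FT K\;W\,\FT f=\varphi_{\tilde p}\FT h_1+\ii t\,\varphi_{\tilde p}'\FT h_0 .
\end{equation}
If a smooth function $\chi$ has support in a fixed compact set and its derivatives of order at most $M+5$ are bounded by $C$, then $|\int h_r\FT\chi|\le C\tau_N$. All derivatives of $\varphi_{\tilde p}$ and $W$ on $\R$ are bounded uniformly over $\cP_M^*$. Hence the right side of (\ref{wr}), applied to such a test function, is $O(\tau_N)$.

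Fix a smooth $\chi_0\ge0$ supported in $I$ and equal to one on a subinterval $I'$. Apply (\ref{wr}) to $\chi_0\overline W/(t\,\FT K)$. The result is that $\FT f$, applied to the nonnegative function $\chi_0|W|^2$, is $O(\tau_N)$. By (\ref{spec}),
\begin{equation}\label{Wsmall}
\int_{I'}|W(t)|^2dt\le C\tau_N .
\end{equation}

\textit{Step 2: extrapolation.} By the sub-Gaussian bounds, $W$ is entire and $|W(t)|\le Ce^{C|t|^2}$ for complex $t$. Its $j$th Taylor coefficient is thus at most $C(C/j)^{j/2}$ in modulus. Let $W_k$ be its Taylor polynomial of degree $k=\lceil\log N/(\log\log N)^4\rceil$, and note that $T^2=o(k)$. Then
\[
\sup_{I'}|W-W_k|\le(C/\sqrt k)^k,\qquad\sup_{|t|\le T+1}|W-W_k|\le(CT/\sqrt k)^k .
\]
Expansion in the Legendre polynomials of $I'$ gives $\sup_{|t|\le T+1}|W_k|\le(CT)^k\|W_k\|_{L^2(I')}$. Together with (\ref{Wsmall}), this shows that on the complex disc $|t|\le T+1$,
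\[
|W(t)|\le(CT)^k\tau_N^{1/2}+(CT/\sqrt k)^k\le e^{-k}.
\]
The last inequality uses $k\log(CT)=o\{\log(1/\tau_N)\}$ and $T/\sqrt k\to0$.

\textit{Step 3: inversion.} The ratio $a=\varphi_p/\varphi_{\tilde p}$ satisfies $a(0)=1$ and $a'=W/\varphi_{\tilde p}^2$. Use Cauchy's estimates for $W$ and the lower bound on $|\varphi_{\tilde p}|$. On $[-T,T]$, the derivatives of orders $0,\ldots,M+5$ of $a-1$ are at most $e^{CT^2-k}$ in modulus, and those of $1/(\varphi_{\tilde p}\FT K)$ are at most $e^{CT^2}$. Define Schwartz functions $\kappa_1,\kappa_2$ by
\[
\FT\kappa_1=(a-1)\FT\Lambda_T,\qquad\FT\kappa_2=\FT\Lambda_T/(\varphi_{\tilde p}\FT K).
\]
Then $|\kappa_1(x)|\le e^{CT^2-k}\jp{x}^{-M-5}$ and $|\kappa_2(x)|\le e^{CT^2}\jp{x}^{-M-5}$. The formula for $\FT h_0$ gives
\begin{equation}\label{inv}
(g-f)*\Lambda_T=f*\kappa_1-h_0*\kappa_2 .
\end{equation}
At $x$, the right side is at most $e^{CT^2}(e^{-k}+\tau_N)\jp{x}^{M+5}$ in modulus. For $|x|\le\log^2N$, this is smaller than every negative power of $\log N$. Since $\Lambda$ has integral one and all its higher moments vanish, Taylor's theorem gives $|f*\Lambda_T-f|\le CT^{-s}$. This proves the first claim.

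Now let $f$ be a fixed polynomial of degree $l$. If $l\ge1$, then $t\,\FT f$ is a combination of derivatives of the point mass at zero, of exact order $l-1$. Take a smooth cutoff $\chi$ equal to one near zero, and apply (\ref{wr}) to $t^j\chi/\FT K$ for $j=l-1,\ldots,0$ in turn. This shows that $W(0),\ldots,W^{(l-1)}(0)$ are $O(\tau_N)$. Hence the derivatives of $a-1$ at zero of order at most $l$ are $O(\tau_N)$, which is trivially true also for $l=0$. Up to unimodular factors these derivatives are the moments of $\kappa_1$, so $|(f*\kappa_1)(x)|\le C\tau_N\jp{x}^l$. The bound on $\kappa_2$ did not use (\ref{spec}), and $f*\Lambda_T=f$. The second claim now follows from (\ref{inv}). \QEDA

\noindent\textbf{Proof of Theorem \ref{thm.rate}(b).} Let $f_0$ be smooth, even, nonnegative and not identically zero, with support in $|x|\le\min(1,1/t_2)$. Then $\FT f_0$ is bounded below by a positive constant on $I$. Put $T_1=4(\log N)^{1/2}$, $z_N=\log^2N$, and
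\[
g_N(x)=T_1^{-s}\exp\{-(x-z_N)^2/\log N\}\cos\{T_1(x-z_N)\}.
\]
We have $|g_N^{(j)}|\le C_jT_1^{j-s}$ for every $j$, and $\FT g_N\to0$ uniformly on $I$. Hence $f_\pm=f_0\pm g_N$ belong to $\mathcal{H}(s,M,I)$ for a fixed large $M$ and all large $N$. They differ by $2T_1^{-s}$ at $z_N$. It thus suffices to show that the total variation distance between the two distributions of the data tends to zero.

The distribution of $\{(S_k,w_k)\}$ does not depend on $f$. Given these variables, the $x_k$ are independent and normal with variance $1/2$, and the $y_k$ are independent. It is therefore enough to prove that, for a normal variable $Y$ with variance $1/2$ and arbitrary mean,
\begin{equation}\label{tv}
\int\big|\E[K\{y-f_+(Y)\}-K\{y-f_-(Y)\}]\big|\,dy\le CN^{-2}.
\end{equation}
On the support of $f_0$ we have $|g_N|\le N^{-2}$. Replacing $f_0$ by zero thus changes the left side of (\ref{tv}) by $O(N^{-2})$. The Hermite expansion $K(y-t)=K(y)\sum_lt^l\mathit{He}_l(y)/l!$ and the bound $\int|\mathit{He}_l|K\le\sqrt{l!}$ then reduce the problem to estimating
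\[
2\sum_{l\text{ odd}}|\E g_N(Y)^l|/\sqrt{l!}\,.
\]
If $l>\log N$, then $|\E g_N(Y)^l|\le T_1^{-sl}\le N^{-2}$. Let $l\le\log N$ be odd. Then $\cos^l\vartheta$ is a convex combination of the functions $e^{\ii j\vartheta}$ with $j$ odd. The product of the density of $Y$ and $\exp\{-l(x-z_N)^2/\log N\}$ is a normal density of variance at least $1/4$, multiplied by a constant not exceeding one. Hence $|\E g_N(Y)^l|\le e^{-T_1^2/8}=N^{-2}$. This proves (\ref{tv}), and the total variation distance is $O(1/N)$. \QEDA

\subsection{Nonclassical errors}

\noindent\textbf{Proof of Theorem \ref{thm.no}.} In both models $w_k=S_k$. It therefore suffices to make $f(w-\ep_0)+u_0$ and $g(w-\tilde\ep_0)+\tilde u_0$ equal in distribution for every $w$. Let $\mathbb{I}_f$ be the indicator of $\{(x,y):y<f(x)\}$. If $(\ep_0,u_0)$ has density $\pi$ on $\R^2$, then
\[
P\{f(w-\ep_0)+u_0>y\}=(\mathbb{I}_f*\pi)(w,y).
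\]
Put $\Box=\partial_y^2-\partial_x^2$. For $f(x)=-|x|$, the function $\mathbb{I}_f/2$ is a fundamental solution of the wave equation, so $\Box\mathbb{I}_f$ is twice the point mass at the origin. The difference $\mathbb{I}_g-\mathbb{I}_f$ is bounded and has compact support. For $R\ge1$, let $\tilde\pi$ be the density proportional to $\exp[-\{1+(x^2+y^2)/R^2\}^{1/2}]$, and set
\[
\pi=\tilde\pi+\tfrac12(\mathbb{I}_g-\mathbb{I}_f)*\Box\tilde\pi .
\]
We have $|\Box\tilde\pi|\le CR^{-2}\tilde\pi$, and $\log\tilde\pi$ has Lipschitz constant at most one. Thus $|\pi-\tilde\pi|\le CR^{-2}\tilde\pi$, so $0\le\pi\le2\tilde\pi$ for large $R$. Being $\Box$ applied to a rapidly decreasing function, $\pi-\tilde\pi$ has integral zero and first moments zero. Hence $\pi$ and $\tilde\pi$ are centered densities with an exponential moment. Finally,
\[
\mathbb{I}_f*\pi=\mathbb{I}_f*\tilde\pi+(\mathbb{I}_g-\mathbb{I}_f)*\tilde\pi=\mathbb{I}_g*\tilde\pi .
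\]
Giving $(\ep_k,u_k)$ the density $\pi$ and $(\tilde\ep_k,\tilde u_k)$ the density $\tilde\pi$ completes the proof. \QEDA

\end{document}
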